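\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\Ph}{\mathscr P_h}
\newcommand{\Qh}{\mathscr Q_h}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Sharp Logarithmic Discretization Error for the EIT Optimal Control Problem with $H^1$ Conductivities in Three and More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abdulla and Seif studied a finite difference scheme for an optimal control problem of Electrical Impedance Tomography (EIT). Their conductivities are bounded from below and in a norm with mixed derivatives, and no pointwise upper bound is imposed. We replace that norm by the norm of $W^1_p$ on a bounded Lipschitz domain in $\R^n$. For $p=2$ and $n\ge3$, the worst-case error in the electrode currents is of exact order $|\log h|^{-4}$. The lower bound holds for every method that uses only cell averages of the conductivity: on the control set, the forward map itself has modulus of continuity $|\log\delta|^{-4}$ with respect to $L_1$. For nondegenerate data generated by a smooth, strictly admissible conductivity, the lower bound is attained by suitable exact minimizers of the discrete problems. For $p>2$, and for $p=n=2$, the error is $O(h^\theta)$ with some $\theta>0$. Convergence with respect to control holds for $p\ge2$ and fails for $p<2$, in every dimension $n\ge2$.
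\end{abstract}

\noindent{\bf Key words}: Electrical Impedance Tomography, optimal control, finite differences, unbounded conductivity, lower bound, Lipschitz truncation, Lavrentiev phenomenon

\medskip
\noindent{\bf AMS subject classifications}: 35R30, 35J70, 49M25, 65N06, 65N15, 65N21

\section{Introduction}

This paper is concerned with the accuracy of discrete models of EIT when the conductivity is constrained by a Sobolev norm. Let the body $Q\subset\R^n$, $n\ge2$, be a bounded connected Lipschitz domain with boundary $S$. The electrodes $E_1,\dots,E_m$, $m\ge2$, are disjoint nonempty relatively open subsets of $S$ with contact impedances $Z_l>0$. In the complete electrode model \cite{SCI}, a conductivity $\sigma$ and a vector of voltages $U\in\R^m$ produce a potential $u$ with
\begin{equation}\label{pde}
\nabla\cdot(\sigma\nabla u)=0\ \text{ in }Q,\qquad
u+Z_l\sigma\frac{\partial u}{\partial\nu}=U_l\ \text{ on }E_l,\qquad
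\sigma\frac{\partial u}{\partial\nu}=0\ \text{ on }S\setminus\bigcup_lE_l .
\end{equation}
The currents through the electrodes are
\begin{equation}\label{Lambda}
(\Lambda(\sigma)U)_l=\frac1{Z_l}\int_{E_l}(U_l-u)\,dS .
\end{equation}
The {\bf Forward EIT Problem} is to compute the matrix $\Lambda(\sigma)$. The {\bf Inverse EIT Problem} is to find $\sigma$ with $\Lambda(\sigma)U^*=I$ for measured voltages $U^*$ and currents $I$.

Abdulla and Seif \cite{AS} treat the inverse problem as an optimal control problem and discretize it by finite differences. Their main theorem gives convergence with respect to functional and control for $n=2,3$, without a rate. The conductivities satisfy $\sigma\ge\sigma_0$ and lie in a ball of a space $\tilde H^1(Q)$, whose norm adds to that of $H^1(Q)$ the mixed derivatives up to $\sigma_{x_1\cdots x_n}$. No upper bound on $\sigma$ is prescribed. The mixed derivatives serve to produce one, through an embedding into H\"older spaces (see \cite{Ab}). This raises two questions: how far can the norm be weakened, and what is the cost in accuracy?

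Finite element analyses of EIT, such as \cite{GJL,FR}, assume two-sided pointwise bounds. Meyers' estimate then makes $\Lambda$ H\"older continuous with respect to $L_1$; see the proof of \cite[Lemma 2.2]{GJL}. Without an upper bound, the closest results known to us are qualitative. Smooth functions are dense in the energy space if $\sqrt\sigma\in H^1_{loc}(\R^n)$ \cite{RZ,To}. For general weights they need not be. This is shown by Zhikov's checkerboard example \cite{Zh} and by the fractal examples of Balci, Diening and Surnachev \cite{BDS}; related double cone and Cantor set constructions appear in \cite{ELM,FMM}. Uniqueness in the inverse problem without uniform ellipticity is studied in \cite{CJLT}.

We answer both questions in the scale $W^1_p$. The threshold for convergence in control is $p=2$ in every dimension. Our main result is that at the threshold, for $n\ge3$, the worst-case error is exactly of order $|\log h|^{-4}$, for every domain and every arrangement of electrodes. Logarithmic instability, which is familiar in the inverse problem, thus occurs here in the forward problem.

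The exponent has a simple origin. Let $L=|\log h|$. Two wedges of conductivity $M$ meet along an edge of $(n-2)$-dimensional measure $\rho^{n-2}$. If they are joined at scale $h$, their conductance is about $\rho^{n-2}M/L$. If they are separated at that scale, it is about $\rho^{n-2}L$. The two states differ once $M\gtrsim L^2$. The squared $H^1$ norm is about $M^2\rho^{n-2}L$, so we can afford $\rho^{n-2}\sim L^{-5}$, and the difference is of order $L^{-4}$. To make it visible at the electrodes, a voltage of order one has to be delivered to this small switch. A conducting double cone does this when $n\ge3$.

The shapes in our examples come from \cite{Zh,ELM,BDS}. In particular, the example for $p<2$ adapts the Cantor set construction of \cite{BDS}. The upper bound uses Lipschitz truncation \cite{AF}, with an average over truncation levels as in Lewis \cite{Le}. To our knowledge the rate, both as a lower and as an upper bound, is new.

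Sections~\ref{s:not}--\ref{s:disc} set up the problems, and Section~\ref{s:main} states the results. Section~\ref{s:prel} contains the approximation lemmas. The upper bounds are proved in Section~\ref{s:upper} and the examples are built in Section~\ref{s:lower}. Section~\ref{s:concl} concludes.

\subsection{Notations}\label{s:not}

We write $Df$ for the gradient, $\langle f\rangle_B$ for the mean over $B$, $|Q|$ for Lebesgue measure, and $|\Lambda|$ for the operator norm of a matrix. For $1\le p<\infty$,
\[
\|\sigma\|_{W^1_p(Q)}^p=\int_Q\Big(|\sigma|^p+\sum_{i=1}^n|\sigma_{x_i}|^p\Big)dx,\qquad H^1=W^1_2 .
\]
Let $\R^m_0=\{U\in\R^m:\sum U_l=0\}$ and $\cl(t)=\max(-1,\min(t,1))$. Cutoff functions are Lipschitz with values in $[0,1]$. Positive constants $c,C$ may change from line to line and never depend on the mesh size $h$, which is always sufficiently small.

\subsection{EIT Optimal Control Problem}

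Fix $\sigma_0>0$. For $\sigma\in L_1(Q)$ with $\sigma\ge\sigma_0$ put
\begin{equation}\label{energy}
\E(\sigma;w)=\int_Q\sigma|Dw|^2dx+\sum_{l=1}^m\frac1{Z_l}\int_{E_l}(w-U_l)^2dS ,
\end{equation}
and let $\|w\|_\sigma^2$ be the same expression with $U=0$. The solution $u=u(\sigma)$ of \eqref{pde} is the minimizer of \eqref{energy} in the Hilbert space $\{w\in H^1(Q):\|w\|_\sigma<\infty\}$. For bounded $\sigma$ it is the usual weak solution. Truncation gives $|u|\le\max|U_l|$. The Euler equation shows that $\Lambda(\sigma)$ is symmetric, that its range lies in $\R^m_0$, and that
\begin{equation}\label{pyth}
\E(\sigma;w)=\Pi(\sigma)+\|w-u\|_\sigma^2,\qquad \Pi(\sigma):=U\cdot\Lambda(\sigma)U .
\end{equation}
Consequently, for integrable $g\ge0$ and $v=u(\sigma+g)$,
\begin{equation}\label{excess}
\Pi(\sigma+g)-\Pi(\sigma)=\|v-u(\sigma)\|_\sigma^2+\int_Qg|Dv|^2dx .
\end{equation}

Throughout, $R>\sigma_0|Q|^{1/p}$. Define
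\begin{gather*}
\mathscr S^R_p=\{\sigma\in W^1_p(Q):\sigma\ge\sigma_0,\ \|\sigma\|_{W^1_p(Q)}\le R\},\\
\mathscr F^R_p=\{v=(\sigma,U)\in\mathscr S^R_p\times\R^m_0:\ \|\sigma\|^2_{W^1_p(Q)}+|U|^2\le R^2\}.
\end{gather*}
Given $U^*,I\in\R^m_0$ and $\beta>0$, the control problem is to minimize
\[
\J(v)=|\Lambda(\sigma)U-I|^2+\beta|U-U^*|^2
\]
over $\mathscr F^R_p$. We denote the infimum by $\J_*$. This is the problem of \cite{AS} with $W^1_p$ in place of $\tilde H^1$.

\begin{definition}
The data $(U^*,I)$ are \emph{regular} if $U^*\ne0$ and $I=\Lambda(\gamma)U^*$, where $\gamma\in C^\infty(\R^n)$ satisfies
\[
\min_{\overline Q}\gamma>\sigma_0,\qquad \|\gamma\|^2_{W^1_p(Q)}+|U^*|^2<R^2,
\]
and $\varphi\mapsto\frac{d}{ds}\Lambda(\gamma+s\varphi)U^*\big|_{s=0}$ maps $C^\infty(\R^n)$ onto $\R^m_0$.
\end{definition}

For $m=2$ the last condition is automatic. Indeed, the scalar product of this derivative with $U^*$ is $\int_Q\varphi|Du|^2dx$, and the potential of a nonzero vector in $\R^m_0$ is not constant.

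\subsection{Discrete Optimal Control Problem}\label{s:disc}

For $\alpha\in\mathbb Z^n$ let $x_\alpha=h\alpha$ and $C_h^\alpha=x_\alpha+[0,h]^n$. Let $Q_h$ be the union of the cells that meet $Q$, and put
\[
Q_h^+=\{x_\alpha:C_h^\alpha\cap Q\neq\emptyset\},\qquad Q_h^{(i)}=\{x_\alpha\in Q_h:x_{\alpha+e_i}\in Q_h\}.
\]
A grid function $[w]=(w_\alpha)_{x_\alpha\in Q_h}$ has differences $w_{\alpha x_i}=(w_{\alpha+e_i}-w_\alpha)/h$, a multilinear interpolation $\Ph[w]$, and a piecewise constant interpolation $\tilde w$, equal to $w_\alpha$ inside $C_h^\alpha$. For a continuous function $w$, the symbol $[w]$ denotes its nodal values. The grid function of Steklov averages $\langle w\rangle_{C_h^\alpha}$ is denoted by $\Qh w$.

The discrete state of \cite{AS} is the minimizer $[u]$ of
\[
\E_h([\sigma];[w])=h^n\sum_{i=1}^n\Big(\sum_{Q_h^+}\sigma_\alpha w_{\alpha x_i}^2+\sum_{Q_h^{(i)}\setminus Q_h^+}w_{\alpha x_i}^2\Big)+\sum_{l=1}^m\frac1{Z_l}\int_{E_l}(\tilde w-U_l)^2dS .
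\]
On $S$ we use the trace of $\tilde w$ from inside $Q$, so that a part of an electrode lying in a face of a cell is counted once. Define $\Lambda_h([\sigma])$ by \eqref{Lambda} with $\tilde u$ in place of $u$. It is symmetric with range in $\R^m_0$, and $\Pi_h([\sigma]):=U\cdot\Lambda_h([\sigma])U=\min\E_h$.

The sets $\mathscr S^R_{p,h}$, $\mathscr F^R_{p,h}$, the functional $\J_h$ and its infimum $\J_{h*}$ are defined as above, using $\Lambda_h$ and the norm
\[
\|[\sigma]\|_{p,h}^p=h^n\sum_{x_\alpha\in Q_h}|\sigma_\alpha|^p+h^n\sum_{i=1}^n\sum_{Q_h^{(i)}}|\sigma_{\alpha x_i}|^p .
\]
For $[v]_h=([\sigma],U)$ we write $\Ph[v]_h=(\Ph[\sigma],U)$.

\section{Main Results}\label{s:main}

Our principal result is the following lower bound.

\begin{theorem}\label{t:lower}
Let $n\ge3$ and $p=2$. Each of the following holds with some $c>0$ for all sufficiently small $h$.
\begin{enumerate}
\item[(a)] There is $[\sigma]\in\mathscr S^R_{2,h}$ with $|\Lambda(\Ph[\sigma])-\Lambda_h([\sigma])|\ge c|\log h|^{-4}$.
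\item[(b)] There are Lipschitz conductivities $\sigma,\sigma'\in\mathscr S^R_2$ that coincide near $S$, have the same integral over every set $C_h^\alpha\cap Q$, and satisfy
\[
\|\sigma-\sigma'\|_{L_1(Q)}\le h,\qquad|\Lambda(\sigma)-\Lambda(\sigma')|\ge c|\log h|^{-4}.
\]
\item[(c)] If the data are regular, then $\J_*=0$ and there is $[v]_h\in\mathscr F^R_{2,h}$ with
\[
\J_h([v]_h)=0,\qquad \J(\Ph[v]_h)^{1/2}\ge c|\log h|^{-4}.
\]
\end{enumerate}
\end{theorem}

By (b), no method that computes $\Lambda(\sigma)$ from the cell averages of $\sigma$ has worst-case error $o(|\log h|^{-4})$ on $\mathscr S_2^R$. The next theorem shows that all three bounds are sharp.

\begin{theorem}\label{t:upper}
Let $n\ge2$ and $2\le p<\infty$. There are $C,\theta>0$ such that, with
\[
\omega(\delta)=\begin{cases}|\log\delta|^{-4},& p=2,\ n\ge3,\\ \delta^\theta,& p>2\ \text{ or }\ p=n=2,\end{cases}
\]
the following holds for all sufficiently small $h$.
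\begin{enumerate}
\item[(a)] $|\Lambda(\Ph[\sigma])-\Lambda_h([\sigma])|\le C\omega(h)$ for all $[\sigma]\in\mathscr S^R_{p,h}$.
\item[(b)] $|\Lambda(\sigma)-\Lambda(\sigma')|\le C\omega(\delta)$ if $\sigma,\sigma'\in\mathscr S^R_p$ and $\|\sigma-\sigma'\|_{L_1(Q)}\le\delta\le\frac12$.
\item[(c)] For arbitrary data, $|\J_{h*}^{1/2}-\J_*^{1/2}|\le C\omega(h)$. If $[v]_h\in\mathscr F^R_{p,h}$ and $\J_h([v]_h)\le\J_{h*}+\epsilon_h$, then $\Ph[v]_h\in\mathscr F^R_p$ and
\[
\J(\Ph[v]_h)^{1/2}\le\J_*^{1/2}+\epsilon_h^{1/2}+C\omega(h).
\]
These interpolations are weakly precompact in $W^1_p(Q)\times\R^m$. If $\epsilon_h\to0$, all their limit points as $h\to0$ are optimal controls.
\end{enumerate}
\end{theorem}

The range $p\ge2$ cannot be enlarged.

\begin{theorem}\label{t:fail}
Let $n\ge2$ and $1\le p<2$.
\begin{enumerate}
\item[(a)] There are two sequences of Lipschitz conductivities $\sigma_j^\pm\in\mathscr S^R_p$ with the same limit in the norm of $W^1_p(Q)$ and with $\inf_j|\Lambda(\sigma_j^+)-\Lambda(\sigma_j^-)|>0$.
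\item[(b)] If the data are regular, then for all small $h$ there are $[v]_h\in\mathscr F^R_{p,h}$ with $\J_h([v]_h)=0$ and the following property. Every sequence $h\to0$ has a subsequence along which $\Ph[v]_h$ converges in the norm of $W^1_p(Q)\times\R^m$, and no such limit is an optimal control.
\end{enumerate}
\end{theorem}

Discrete minimizers are not unique. Like the convergence theorem of \cite{AS}, Theorem~\ref{t:upper}(c) covers every choice of them, while Theorems~\ref{t:lower}(c) and~\ref{t:fail}(b) exhibit bad choices. We claim no lower bound for $|\J_{h*}-\J_*|$. The norms of \cite{AS} dominate the $H^1$ norms, so Theorem~\ref{t:upper}(a),(b) also apply to the control sets of that paper. The lower bounds are asserted only for the $W^1_p$ control sets.

\section{Preliminary Results}\label{s:prel}

In this section $2\le p<\infty$ and $|U|\le1$. We treat the continuous and the discrete problem together.

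Let $(X,\mu)$ be either $Q$ with Lebesgue measure, or $Q_h^+$ with mass $h^n$ at each point. In the second case, the $i$-th component of $Df(x_\alpha)$ is $f_{\alpha x_i}$ if $x_{\alpha+e_i}\in Q_h^+$ and zero otherwise, and the boundary values of $f$ are those of $\tilde f$. Define $\E_X$ and $\|\cdot\|_\sigma$ by \eqref{energy}, with the first integral taken over $(X,\mu)$. Then $\E_{Q_h^+}\le\E_h$. In both cases the minimizer $u$ of $\E_X$ satisfies
\[
|u|\le1,\qquad \E_X(\sigma;u)\le\E_X(\sigma;0)\le C,\qquad \E_X(\sigma;w)=\E_X(\sigma;u)+\|w-u\|_\sigma^2 .
\]

Let $B(x,r)$ be the closed Euclidean ball in $X$, and set $h=0$ when $X=Q$. Uniformly in $h$, we have $\mu(B(x,r))\asymp(r+h)^n$ for $r\le\operatorname{diam}Q$, and
\begin{equation}\label{poinc}
\big\langle|f-\langle f\rangle_{B(x,r)}|\big\rangle_{B(x,r)}\le Cr\langle|Df|\rangle_{B(x,Cr)},\qquad
\|f\|_{L_1(S)}\le C\int_X(|f|+|Df|)\,d\mu .
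\end{equation}
On a Lipschitz domain these facts are standard, also for functions of bounded variation. For $X=Q_h^+$, apply them to $\tilde f$, whose jumps inside $Q$ are all recorded in $Df$. This gives the trace inequality, and it controls the cells contained in $Q$ in the Poincar\'e inequality. By the cone property, every other cell meeting $Q$ is joined to such a cell by a chain of at most $C$ cells meeting $Q$, in which consecutive cells share a face. Summing differences along these chains gives \eqref{poinc}.

The centered maximal operator $\M$ of $X$ is bounded in $L_q(\mu)$ for $q>1$, uniformly in $h$. Put
\[
f^\#(x)=\sup_{r>0}\frac1r\big\langle|f-f(x)|\big\rangle_{B(x,r)} .
\]
Summing \eqref{poinc} over dyadic balls and using the doubling property, we obtain at Lebesgue points
\begin{equation}\label{sharp}
f^\#\le C\M|Df|,\qquad|f(x)-f(x')|\le C|x-x'|\big(f^\#(x)+f^\#(x')\big).
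\end{equation}
On the lattice we also have $f^\#(x')\le C_1f^\#(x)$ when $|x-x'|=h$, with $C_1\ge1$. This holds because only radii $r\ge h$ matter and $|f(x')-f(x)|\le Chf^\#(x)$.

\begin{lemma}[Lipschitz Approximation]\label{l:lip}
Let $\sigma$ belong to $\mathscr S^R_p$ or $\mathscr S^R_{p,h}$, and let $u$ minimize $\E_X$. For every $\lambda\ge2$ there is a $\lambda$-Lipschitz function $w:\R^n\to[-1,1]$ with
\[
\|u-w\|_\sigma^2\le C\omega(1/\lambda).
\]
The constants $C,\theta>0$ do not depend on $\sigma$, $\lambda$ or $h$.
\end{lemma}

\begin{proof}
For integers $j\ge0$ put
\[
N=u^\#,\qquad O_j=\{N>2^j\},\qquad T_j=\int_{O_j}\sigma|Du|^2d\mu .
\]
Then $\mu(O_j)\le C4^{-j}$ and $T_j\le C$. By \eqref{sharp}, the restriction of $u$ to $\{N\le C_12^j\}$ has a $C2^j$-Lipschitz extension $u_j:\R^n\to[-1,1]$. Almost everywhere outside $O_j$ we have $u_j=u$ and $Du_j=Du$. In particular $|Du|\le C2^j$ there.

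\emph{Step 1: a weighted bound for $N$.} Let $F_j=\M(\sqrt\sigma|Du|1_{O_j})$ and $G=\M|D\sigma|$. Fix a Lebesgue point $x$ of $u$ and $\sigma$, and put $s=\sigma(x)$ and $\chi=\min(\sigma/s,1)$. Then $\chi(x)=1$. Since $|u|\le1$, in both settings
\[
|u-\chi u|\le\frac{|\sigma-s|}{s},\qquad
|D(\chi u)|\le\chi|Du|+\frac{|D\sigma|}s\le C2^j+\sqrt{\frac\sigma s}\,|Du|1_{O_j}+\frac{|D\sigma|}s .
\]
Hence $N(x)\le(\chi u)^\#(x)+\sigma^\#(x)/s$. Applying \eqref{sharp} to $\chi u$ and $\sigma$, and then to $u$ itself, we get
\[
N\le C\big(2^j+\sigma^{-1/2}F_j+\sigma^{-1}G\big),\qquad
N\le C\big(2^j+\M(|Du|1_{O_j})\big)\le C(2^j+F_j).
\]
For a fixed large integer $k_0$, the terms $C2^j$ can be absorbed on $O_{j+k_0}$. On that set $\sigma N^2\le C(\sqrt\sigma NF_j+NG)$, and therefore $\sigma N^2\le C(F_j^2+F_jG)$. The maximal theorem yields
\begin{equation}\label{Y}
Y_j:=\int_{O_{j+k_0}}\sigma N^2d\mu\le C\big(T_j+T_j^{1/2}\|G\|_{L_2(O_j)}\big).
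\end{equation}

\emph{Step 2: averaging the truncations.} For $k\ge1$ let $w$ be the mean of the $k$ functions $u_i$ with $j+k_0\le i<j+k_0+k$, and let $z=u-w$. Then $w$ is $C2^{j+k}$-Lipschitz and $Dz=\vartheta Du-\xi$, where $\vartheta=\frac1k\sum_i1_{O_i}$ and $\xi=\frac1k\sum_i1_{O_i}Du_i$. We have
\[
1_{O_{j+k_0+k}}\le\vartheta\le1_{O_j},\qquad|\xi|\le\frac Ck\sum_i2^i1_{O_i}\le\frac Ck\,N1_{O_{j+k_0}} .
\]
By \eqref{poinc}, $\|u-u_i\|_{L_1(S)}\le C\int_{O_i}(2^i+|Du|)\,d\mu\le C2^{-i}$. Thus the electrode terms, both in the Euler equation tested with $z$ and in $\|z\|_\sigma^2$, are $O(2^{-j})$. It follows that
\begin{equation}\label{rec}
T_{j+k_0+k}\le\frac Ck(T_jY_j)^{1/2}+C2^{-j},\qquad
\|u-w\|_\sigma^2\le C\Big(T_j+\frac{Y_j}{k^2}+2^{-j}\Big).
\end{equation}

\emph{Step 3: $p=2$, $n\ge3$.} By \eqref{Y}, $Y_j\le CT_j^{1/2}$. Taking $k=j\ge k_0$ in \eqref{rec} gives
\[
T_{3j}\le Cj^{-1}T_j^{3/4}+C2^{-j}.
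\]
So $y_j=j^4T_j$ satisfies $y_{3j}\le C(y_j^{3/4}+1)$ and is bounded along $j=3^ik_0$. Since $T_j$ is nonincreasing, $T_j\le Cj^{-4}$ for all $j\ge1$. Then $Y_j\le Cj^{-2}$, and \eqref{rec} gives $\|u-w\|^2_\sigma\le Cj^{-4}$ for a $C4^j$-Lipschitz function $w$. This proves the lemma for large $\lambda$. For bounded $\lambda$ take $w=0$.

\emph{Step 4: the remaining cases.} We claim that $Y_j\le C(T_j+2^{-cj})$. For $p>2$ this follows from \eqref{Y} and $\|G\|_{L_2(O_j)}^2\le C\mu(O_j)^{1-2/p}$.

For $p=n=2$ let $f=\log\sigma$, so that $\|Df\|_{L_2}\le C$. Summing \eqref{poinc} over dyadic balls gives, for every ball $B$ and almost every $x\in B$,
\[
|f(x)-\langle f\rangle_B|\le C\int_{CB}\frac{|Df(x')|}{|x-x'|+h}\,d\mu(x').
\]
In the plane, the Riesz potential of an $L_2$ function is exponentially square integrable \cite[Lemma 7.13]{GT}; on the lattice we apply this to the piecewise constant interpolation of $|Df|$. Hence $\langle e^{|f-\langle f\rangle_B|}\rangle_B\le C$, and so $\langle\sigma\rangle_B\langle\sigma^{-1}\rangle_B\le C$. By Muckenhoupt's theorem on doubling spaces (see \cite{HPR}), $\M$ is bounded in $L_2(\sigma\,d\mu)$, with a norm controlled by this bound and the doubling constant. Since $N\le C\M(|Du|1_{O_j})$ on $O_{j+k_0}$, we obtain $Y_j\le CT_j$. The claim is proved.

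For a fixed large $k$, \eqref{rec} now gives $T_{j+k_0+k}\le\frac12T_j+C2^{-cj}$. Therefore $T_j$, $Y_j$ and $\|u-w\|_\sigma^2$ decay exponentially in $j$, while $w$ is $C2^j$-Lipschitz.
\end{proof}

On Lipschitz functions the two energies are easy to compare.

\begin{lemma}\label{l:cons}
Let $[\sigma]\in\mathscr S^R_{p,h}$, and let $w:\R^n\to[-1,1]$ be $\lambda$-Lipschitz, $\lambda\ge1$. Then
\begin{align}
\E_h([\sigma];\Qh w)&\le\E(\Ph[\sigma];w)+C\lambda^2\sqrt h,\label{c1}\\
\E(\Ph[\sigma];\Ph[w])&\le\E_{Q_h^+}([\sigma];[w])+C\lambda^2\sqrt h.\label{c2}
\end{align}
\end{lemma}

\begin{proof}
We have the identities
\begin{equation}\label{kern}
(\Qh w)_{\alpha x_i}=h^{-n}\int\Theta_i\Big(\frac xh-\alpha\Big)w_{x_i}\,dx,\qquad
(\Ph[w])_{x_i}=\sum_\alpha\Theta_i'\Big(\frac xh-\alpha\Big)w_{\alpha x_i},
\end{equation}
where
\[
\Theta_i(x)=(1-|x_i-1|)_+\prod_{j\ne i}1_{[0,1]}(x_j),\qquad\Theta_i'(x)=1_{[0,1]}(x_i)\prod_{j\ne i}(1-|x_j|)_+ .
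\]
Each kernel has integral one, and its integer translates sum to one almost everywhere.

The $Ch$-neighborhood of $S$ has measure $O(h)$. By the Cauchy--Schwarz inequality, it contributes at most $C\lambda^2\sqrt h$ to the gradient terms. Elsewhere apply Jensen's inequality to \eqref{kern}. Exchanging $\sigma_\alpha$ and $\Ph[\sigma]$ on the supports of the kernels costs at most $C\lambda^2h^{n+1}\sum_{\alpha,i}|\sigma_{\alpha x_i}|\le C\lambda^2h$. The electrode terms differ by at most $C\lambda h$.
\end{proof}

Let $Q^h$ be the $3\sqrt n\,h$-neighborhood of $Q$. Jensen's inequality and \eqref{kern} also give, for all $1\le p<\infty$,
\begin{equation}\label{norms}
\|\Ph[\sigma]\|_{W^1_p(Q)}\le\|[\sigma]\|_{p,h},\qquad\|\Qh g\|_{p,h}\le\|g\|_{W^1_p(Q^h)} .
\end{equation}

\section{Error Estimates and Convergence of the Discrete Optimal Control Problems}\label{s:upper}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
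The matrices are symmetric, so it suffices to compare their quadratic forms for $|U|\le1$. We decrease $\theta$ when necessary.

(a) Apply Lemma~\ref{l:lip} on $Q$ to $\Ph[\sigma]$ and use \eqref{c1}. This gives
\[
\Pi_h([\sigma])\le\Pi(\Ph[\sigma])+C\omega(1/\lambda)+C\lambda^2\sqrt h .
\]
Lemma~\ref{l:lip} on $Q_h^+$, together with \eqref{c2} and $\min\E_{Q_h^+}\le\Pi_h([\sigma])$, gives the same inequality with $\Pi_h([\sigma])$ and $\Pi(\Ph[\sigma])$ interchanged. Take $\lambda=h^{-1/8}$.

(b) With $w$ from Lemma~\ref{l:lip} for $\sigma$, we have $\Pi(\sigma')\le\E(\sigma';w)\le\Pi(\sigma)+C\omega(1/\lambda)+\lambda^2\delta$. Take $\lambda=2\delta^{-1/4}$, and then interchange $\sigma$ and $\sigma'$.

(c) The number $\J^{1/2}$ is the Euclidean norm of $(\Lambda U-I,\sqrt\beta(U-U^*))$. By \eqref{norms} and (a), $\Ph$ maps $\mathscr F^R_{p,h}$ into $\mathscr F^R_p$, and
\begin{equation}\label{JJ}
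\big|\J(\Ph[v]_h)^{1/2}-\J_h([v]_h)^{1/2}\big|\le C\omega(h).
\end{equation}
Thus $\J_*^{1/2}\le\J_{h*}^{1/2}+C\omega(h)$.

Conversely, let $v=(\sigma,U)\in\mathscr F^R_p$. Gluing the graph directions of $S$ by a partition of unity gives a field $b\in C_0^\infty(\R^n;\R^n)$ with $b\cdot\nu\le-c$ almost everywhere on $S$. For a fixed large $C_0$ and small $h$, the diffeomorphism $\Phi(x)=x+C_0hb(x)$ maps $Q^h$ into $Q$. The function $g=\sigma\circ\Phi\ge\sigma_0$ satisfies
\[
\|g\|_{W^1_p(Q^h)}\le(1+Ch)\|\sigma\|_{W^1_p(Q)},\qquad\|\Ph\Qh g-\sigma\|_{L_1(Q)}\le Ch .
\]
The second bound follows from the Poincar\'e inequality on cubes of side $2h$ and from integrating the gradient of a $W^1_1(\R^n)$ extension of $\sigma$ along the segments $[x,\Phi(x)]$. The discrete norm of the constant $\sigma_0$ tends to $\sigma_0|Q|^{1/p}<R$. Hence, for a fixed large $C'$,
\[
(1-C'h)(\Qh g,U)+C'h(\sigma_0,0)\in\mathscr F^R_{p,h}.
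\]
The interpolation of this control is within $Ch$ of $v$ in $L_1(Q)\times\R^m$. By (b) and \eqref{JJ}, $\J_{h*}^{1/2}\le\J(v)^{1/2}+C\omega(h)$. Together with \eqref{JJ}, this proves both estimates in (c).

Finally, $\mathscr F^R_p$ is weakly compact. By (b) and the compact embedding of $W^1_p(Q)$ into $L_1(Q)$, the functional $\J$ is weakly sequentially continuous on it. The last assertion follows.
\end{proof}

\section{Construction of the Examples and Sharpness of the Estimates}\label{s:lower}

All examples are local perturbations of a smooth background $\gamma_s$. For regular data, let $U=U^*/|U^*|$ and
\[
\gamma_s=\gamma+\sum_{i=1}^{m-1}s_i\varphi_i,\qquad|s|\le s_0,
\]
where the smooth functions $\varphi_i$ are chosen so that $s\mapsto\Lambda(\gamma_s)U^*$ has an invertible derivative $T:\R^{m-1}\to\R^m_0$ at zero. For small $s_0$, all $\gamma_s$ satisfy the constraints strictly. For the statements that involve no data, let $U\in\R^m_0$ be any unit vector, and let $\gamma_s=\gamma$ be a constant in $(\sigma_0,R|Q|^{-1/p})$.

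The potential $u^0=u(\gamma_s)$ is nonconstant and depends continuously on $s$ in $C^1_{loc}(Q)$. We work in a small ball $B_*\Subset Q$ centered at a point where $Du(\gamma)\neq0$. All estimates below are uniform in $s$.

\begin{lemma}\label{l:fit}
(a) If $0\le g\in L_1(Q)$ is supported in a ball of radius $r$ whose double lies in $B_*$, then $|\Lambda(\gamma_s+g)-\Lambda(\gamma_s)|\le Cr^n$.

(b) For regular data and every small $s_0$ there is $\delta_1>0$ with the following property. Every continuous map $\Psi:\{|s|\le s_0\}\to\R^m_0$ with $|\Psi(s)-\Lambda(\gamma_s)U^*|\le\delta_1$ takes the value $I$.
\end{lemma}

\begin{proof}
(a) For any unit voltage vector, a cutoff makes the potential of $\gamma_s$ constant on the ball and changes it by $O(r^{n/2})$ in $\|\cdot\|_{\gamma_s}$. By \eqref{pyth}, the difference of the quadratic forms lies in $[0,Cr^n]$.

(b) The map $s\mapsto s-T^{-1}(\Psi(s)-I)$ has size at most $o(s_0)+C\delta_1$. So it sends the ball into itself, and Brouwer's theorem applies.
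\end{proof}

Given a center $x_0\in\frac12B_*$, write $x-x_0=(y,t)\in\R^{n-1}\times\R$ and $P_r=\{|y|<r,\ |t|<r\}$.

\subsection{Concentration of the Voltage}

Let $n\ge3$ and $a=(n-2)/4$. After permuting the coordinates, changing the sign of $U$ if necessary, and shrinking $B_*$ and $s_0$, we have $\partial_tu^0\ge\delta_0>0$ in $B_*$. For parameters $\epsilon,\rho>0$, let $\bar v(t)$ be the mean of $v(\cdot,t)$ over $\{|y|<\epsilon|t|/2\}$, and put
\[
\V(v)=\bar v(\rho)-\bar v(-\rho).
\]
The next lemma produces a voltage of order one across a distance $\rho$.

\begin{lemma}\label{l:feed}
There are $\epsilon\in(0,\frac1{20})$ and $A>0$ with the following property. For every sufficiently small $r_0$, and then all sufficiently small $\rho$, there is a Lipschitz function $f\ge0$, supported in $P_{2r_0}$ and independent of $s$, such that $\tau=\gamma_s+f$ and $u=u(\tau)$ satisfy:
\begin{enumerate}
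\item[(i)] $|Df|\le Ar_0^a(|x-x_0|+\rho)^{-a-1}$, and in $P_{8\rho}$ the support of $f$ lies in $\{|y|\le\epsilon|t|,\ |t|\ge\rho/2\}$;
\item[(ii)] $\V(v)^2\le C\rho^{2-n+a}\|v\|_\tau^2$ for all $v\in H^1(Q)$;
\item[(iii)] there is a $\rho^{-C}$-Lipschitz function $w:\R^n\to[-1,1]$ with
\[
\|w-u\|_\tau^2\le C\rho^{n-2},\qquad w=c_0+c_1\cl(4t/\rho)\ \text{ in }P_{8\rho},\qquad c\le c_1\le1 .
\]
\end{enumerate}
The constants $c,C$ may depend on $r_0$, but not on $\rho$, $s$ or $x_0$.
\end{lemma}

\begin{proof}
In Steps 1--3 we measure lengths, including $\rho$, in units of $r_0$, and we replace each potential $v$ by $(v-u^0(x_0))/r_0$. Gradients are unchanged and energies are divided by $r_0^n$. Constants in these steps do not depend on $r_0$, $\rho$, or the amplitude $A_0$ below.

Let $0<\epsilon<b<\frac1{20}$, and let $B^\pm$ be the balls of radius $b$ centered at $(0,\pm1)$. Put
\[
f=A_0\Big(g+\zeta(|t|)\,|t|^{-a-1}\big(|t|-|y|/\epsilon\big)_+\Big).
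\]
Here $g$ is a cutoff equal to one on $B^\pm$ and supported in $2B^\pm$. The function $\zeta$ equals one on $[\rho,1]$, vanishes outside $[\rho/2,1+b]$, and is linear in between. We choose $b,\epsilon,A_0$ in this order. Once they are fixed, (i) is immediate.

\emph{Step 1: the two balls have different potentials.} Since $n-1\ge2$, there are cutoffs $\phi_\epsilon$ on $\R^{n-1}$, equal to one for $|z|\le\epsilon$ and to zero for $|z|\ge\frac12$, with $\|\phi_\epsilon\|_{H^1}\to0$ as $\epsilon\to0$. Multiply $\phi_\epsilon(y/t)1_{t>0}$ by a fixed cutoff in $t$ that equals one for $t\le\frac54$ and zero for $t\ge\frac32$. The product tends to zero in $H^1$, because $\int_0^2t^{n-3}dt<\infty$. Let $\eta_+$ be its maximum with a cutoff that equals one on $2B^+$, vanishes outside $3B^+$, and has gradient at most $1/b$. Let $\eta_-$ be the reflection of $\eta_+$ in $\{t=0\}$.

The function $u^0-\sum_\pm\eta_\pm\,(u^0-u^0(0,\pm1))$ has zero gradient on $\{f>0\}$. For $\epsilon\le\epsilon(b)$, its squared distance from $u^0$ in $\|\cdot\|_{\gamma_s}$ is at most $Cb^n$. Use it as a competitor for $\tau$. By \eqref{pyth}, \eqref{excess} and the Sobolev inequality in $Q$, whose two sides scale alike,
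\begin{equation}\label{step1}
\|u-u^0\|_{L_{2n/(n-2)}(P_4)}^2+\int_{P_4}|D(u-u^0)|^2+\int f|Du|^2\le Cb^n .
\end{equation}
By H\"older's inequality, $|\langle u-u^0\rangle_{B^\pm}|\le Cb$. Also $\langle u^0\rangle_{B^+}-\langle u^0\rangle_{B^-}\ge2\delta_0$. We fix $b$ so small that
\begin{equation}\label{balls}
\langle u\rangle_{B^+}-\langle u\rangle_{B^-}\ge\delta_0 .
\end{equation}
In $P_4\setminus\overline P_2$ the coefficient is $\gamma_s$. So \eqref{step1} and interior estimates bound $u$ on $\partial P_3$. By the maximum principle, $|u|\le C$ in $P_3$.

\emph{Step 2: decay of the energy.} We use hole filling \cite{Wi}. Let $H(r)=\int_{P_r}\tau|Du|^2$, so that $H(2)\le C$. Let $\rho\le r\le\frac12$ and $r'=(1+\epsilon)r$. The sets
\[
\Omega_\pm=\{r<\pm t<r',\ |y|<\epsilon|t|\}
\]
are convex and have diameter at most $3\epsilon r$. On each of them, $f$ is within a factor $2^{a+1}$ of the concave function $A_0r^{-a-1}(|t|-|y|/\epsilon)$. For a positive concave weight on a bounded convex domain, the weighted $L_2$ Poincar\'e inequality holds with constant $C(n)$ times the diameter \cite{CW}. Thus, with $v_\pm$ the weighted means of $v$,
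\begin{equation}\label{wp}
\int_{\Omega_\pm}f|v-v_\pm|^2\le C_n(\epsilon r)^2\int_{\Omega_\pm}f|Dv|^2 .
\end{equation}
Here and below $C_n$ depends only on $n$.

Let $\eta$ be a cutoff equal to one on $P_r$ and to zero outside $P_{r'}$, with $|D\eta|\le1/(\epsilon r)$. Put
\[
\psi=\frac{u_++u_-}2+\frac{u_+-u_-}2\,\cl(t/|y|).
\]
Then $\psi=u_\pm$ on the two cones, and $\int_{P_{r'}}|D\psi|^2\le Cr^{n-2}$ because $n\ge3$. Testing the equation with $\eta^2(u-\psi)$ gives
\[
H(r)\le C_n\int(\gamma_s+f)\big(\eta^2|D\psi|^2+|D\eta|^2|u-\psi|^2\big)\le C_\epsilon r^{n-2}+C_n\big(H(r')-H(r)\big).
\]
We used $|u|\le C$ for the terms with $\gamma_s$, and \eqref{wp} for the terms with $f$. Fix $\epsilon\le\epsilon(b)$ so small that $q=(1+\epsilon)^{n-2}C_n/(1+C_n)<1$. Then $r^{2-n}H(r)\le q\,(r')^{2-n}H(r')+C$, and iteration gives
\begin{equation}\label{morrey}
H(r)\le Cr^{n-2},\qquad\rho\le r\le2 .
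\end{equation}

\emph{Step 3: the cones transmit the voltage.} The derivative $|\bar v'(t)|$ is at most twice the mean of $|Dv|$ over the same disc. On that disc $f\ge\frac12A_0|t|^{-a}$ when $\rho\le|t|\le1$. Hence, for $\rho\le r\le t\le\min(2r,1)$,
\begin{equation}\label{drop}
|\bar v(\pm t)-\bar v(\pm r)|^2\le\frac C{A_0}\,r^{2-n+a}\int_{P_{2r}}f|Dv|^2 .
\end{equation}
For $v=u$, the right side is at most $Cr^a/A_0$ by \eqref{morrey}. Dyadic summation gives $|\bar u(\pm1)-\bar u(\pm\rho)|\le CA_0^{-1/2}$. The trace and Poincar\'e inequalities in $B^\pm$, with \eqref{step1}, give $|\bar u(\pm1)-\langle u\rangle_{B^\pm}|\le CA_0^{-1/2}$. By \eqref{balls}, we can fix $A_0$ so that $\V(u)\ge\delta_0/2$.

\emph{Step 4: conclusion.} Return to the original units, fix $r_0$, and let constants depend on it. Now $\V(u)\ge\delta_0r_0/2$. For general $v$, dyadic summation of the square roots in \eqref{drop}, together with $|\bar v(\pm r_0)|\le C\|v\|_\tau$, gives (ii).

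By (i), $\tau$ is bounded in $W^1_{p_1}(Q)$ uniformly in $\rho$, for a fixed $p_1$ with $2<p_1<n/(a+1)$. So Lemma~\ref{l:lip}, with exponent $p_1$, provides a $\rho^{-C}$-Lipschitz function $v:\R^n\to[-1,1]$ with $\|v-u\|_\tau^2\le\rho^{n-2}$. By \eqref{morrey}, $\int_{P_{16\rho}}\tau|Dv|^2\le C\rho^{n-2}$. Take $\eta$ and $v_\pm$ as in Step 2 with $r=8\rho$, define $c_0,c_1$ by $c_0\pm c_1=v_\pm$, and put
\[
w=(1-\eta)v+\eta\big(c_0+c_1\cl(4t/\rho)\big).
\]
The last bracket equals $v_\pm$ on the support of $f$. Using \eqref{wp} as in Step 2, we get $\|w-v\|^2_\tau\le C\rho^{n-2}$. Finally, (ii) gives $2c_1=\V(w)\ge\V(u)-C\rho^{a/2}$. This proves (iii).
\end{proof}

\subsection{The Logarithmic Lower Bound}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Choose $x_0\in\frac12B_*$ to be a lattice point. With constants $K\ge1$ and $\varkappa\in(0,1)$ to be fixed, put
\[
L=|\log h|,\qquad M=KL^2,\qquad\rho^{n-2}=\varkappa L^{-5},
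\]
and take $f,\tau,u,w$ from Lemma~\ref{l:feed}. The parameters are chosen in the order $r_0$, $K$, $\varkappa$, and then $h$ is small. Constants below do not depend on $K$ or $\varkappa$. Note that $\sqrt h$ is eventually smaller than any fixed power of $\rho$.

\emph{Step 1: the switch.} Let $\chi$ be a cutoff equal to one on $P_{2\rho}$ and to zero outside $P_{3\rho}$, with $|D\chi|\le1/\rho$. Define
\[
g=M\chi\,\frac{\big(|t|-|y_1|-\frac34h\big)_+}{|t|+h},\qquad
\sigma^-=\tau+g,\qquad\sigma^+=\tau+\Ph[g],\qquad[\sigma]=[\sigma^-].
\]
With $d=|y_1|+|t|+h$, we have $|Dg|\le CM/d$ and
\begin{equation}\label{logint}
\int_{P_{8\rho}}d^{-2}dx+h^n\sum_{x_\alpha\in P_{8\rho}}d(x_\alpha)^{-2}\le C_n\rho^{n-2}L .
\end{equation}
The bounds for $Dg$ and $Df$ change by at most a constant factor over a cell. Hence, in both the continuous and the discrete $H^1$ norm, the squared norm of $g$ is at most $CM^2\rho^{n-2}L=CK^2\varkappa$, and that of $f$ is at most $C_nA^2r_0^{n-2}$. Also $\|[\gamma_s]\|_{2,h}\to\|\gamma_s\|_{H^1(Q)}$. If $r_0$ and $K^2\varkappa$ are small, then $\sigma^\pm$ and $[\sigma]$ satisfy the constraints with a fixed margin. In case (c) this includes the voltage vector $U^*$.

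Since $|\Ph[\sigma]-\sigma^+|=|\Ph[\tau]-\tau|\le\sqrt h$, comparison of the energies gives
\begin{equation}\label{interp}
|\Lambda(\Ph[\sigma])-\Lambda(\sigma^+)|\le C\sqrt h .
\end{equation}

\emph{Step 2: the wedges are separated for $\sigma^-$ and for the scheme.} Put
\[
\phi=c_0+c_1\cl\Big(\frac{8(t-h/2)}{|y_1|+h}\Big),\qquad\text{so that}\quad|D\phi|\le C/d .
\]
Where $g>0$ we have $|t-h/2|>|y_1|+h/4$, and so $D\phi=0$. At a node with $g>0$ we have $|t|\ge|y_1|+h$. That node and its forward neighbors $(y',t')$ satisfy
\[
\operatorname{sign}(t)\,(t'-h/2)\ge|y_1|+h/2,\qquad|y_1'|+h\le|y_1|+2h .
\]
Therefore all forward differences of $\phi$ vanish at such a node.

Let $\eta$ be a cutoff equal to one on $P_{4\rho}$ and to zero outside $P_{5\rho}$, with $|D\eta|\le1/\rho$. Consider the competitors
\[
(1-\eta)w+\eta\phi\qquad\text{and}\qquad[1-\eta]\,\Qh w+[\eta\phi].
\]
In $P_{6\rho}$, the gradient of the first and the forward differences of the second are at most $C/d$. They vanish where $g>0$. They also vanish where $f>0$, because $w=\phi=c_0\pm c_1$ within distance $3\sqrt n\,h$ of such points. So only $\gamma_s$ contributes to the energies in $P_{6\rho}$, and by \eqref{logint} this contribution is at most $C\rho^{n-2}L$. The remaining terms are bounded by $\E(\tau;w)$ and $\E_h([\tau];\Qh w)$, respectively. By \eqref{pyth}, \eqref{c1} and Lemma~\ref{l:feed}(iii), both are at most $\Pi(\tau)+C\rho^{n-2}$. Thus
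\begin{equation}\label{off}
\max\big\{\Pi(\sigma^-),\Pi_h([\sigma])\big\}\le\Pi(\tau)+C_2\rho^{n-2}L .
\end{equation}

\emph{Step 3: interpolation joins the wedges.} For $|t|\le\rho$ let
\[
\Sigma_t=\big\{\big(z_1\max(|t|,h),\rho z_2,\dots,\rho z_{n-1},t\big):z\in\R^{n-1},\ |z|<\epsilon/2\big\}.
\]
We claim that
\begin{equation}\label{neck}
\Ph[g]\ge\frac M{16}\min(|t|/h,1)\quad\text{on }\Sigma_t .
\end{equation}
If $|y_1|\le h/2$, this holds because $g\ge M/8$ at the nodes of $P_{2\rho}$ with $y_1=0$ and $t\ne0$. If $|y_1|>h/2$, then $|t|>20h$ and $|y_1|<|t|/40$, so $g\ge M/2$ at every vertex of the cell. This proves \eqref{neck}.

Let $v=u(\sigma^+)$ and $\Delta=\Pi(\sigma^+)-\Pi(\tau)$. The means of $v$ over $\Sigma_{\pm\rho}$ are $\bar v(\pm\rho)$, and the $t$-derivative of the mean over $\Sigma_t$ is at most $2\langle|Dv|\rangle_{\Sigma_t}$ in absolute value. By \eqref{neck} and the Cauchy--Schwarz inequality,
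\[
\V(v)^2\le C\int_0^\rho\frac{\rho^{2-n}\,dt}{\max(t,h)\big(1+M\min(t/h,1)\big)}\ \int_{P_\rho}\sigma^+|Dv|^2dx .
\]
The first integral is at most $\rho^{2-n}(\log(1+M)+L)/M\le2\rho^{2-n}/(KL)$. By \eqref{excess} and Lemma~\ref{l:feed}(iii),
\[
\|v-w\|_\tau^2+\int_Q\Ph[g]\,|Dv|^2dx\le C(\Delta+\rho^{n-2}).
\]
Moreover $\int_{P_\rho}\tau|Dw|^2\le C\rho^{n-2}$, since $Dw=0$ on $P_\rho\cap\{f>0\}$. Combining these bounds with Lemma~\ref{l:feed}(ii), we obtain
\[
4c_1^2=\V(w)^2\le2\V(v)^2+2\V(v-w)^2\le C\Big(\frac1{KL}+\rho^a\Big)\big(\rho^{2-n}\Delta+1\big).
\]
For small $h$ we have $\rho^a\le L^{-5/4}\le1/(KL)$. Hence $\Delta\ge(c_2KL-1)\rho^{n-2}$, with $c_2>0$ independent of $K$ and $\varkappa$. Fix $K$ with $c_2K\ge C_2+3$, and then fix $\varkappa$ as required in Step 1. By \eqref{off},
\begin{equation}\label{gap}
\Pi(\sigma^+)-\max\big\{\Pi(\sigma^-),\Pi_h([\sigma])\big\}\ge2\rho^{n-2}L=2\varkappa|\log h|^{-4}.
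\end{equation}

\emph{Step 4: the three assertions.} Part (a) follows from \eqref{gap} and \eqref{interp}.

For (b), carry out the construction with mesh size $h'=h^{n+3}$. The bound on $Dg$ gives $\|\sigma^+-\sigma^-\|_{L_1(Q)}\le Ch'$. In each cell $C_h^\alpha$ that meets the support of $\sigma^+-\sigma^-$, add to $\sigma^-$ a multiple of a fixed smooth bump rescaled to that cell, with integral $\int_{C_h^\alpha}(\sigma^+-\sigma^-)dx$. The total correction is $O(h^3)$ and its gradient is $O(h^2)$, uniformly. It preserves the constraints and changes $\Pi$ by $O(h^3)$. By \eqref{gap}, the corrected function and $\sigma^+$ have the required properties.

For (c), the map $\Psi(s)=\Lambda_h([\sigma])U^*$ is continuous, because $f$ and $g$ do not depend on $s$. By Theorem~\ref{t:upper}(a), \eqref{interp} and Lemma~\ref{l:fit}(a), it is within $Cr_0^n+o(1)$ of $\Lambda(\gamma_s)U^*$ as $h\to0$, where $C$ does not depend on $r_0$. If $r_0$ was chosen small enough, Lemma~\ref{l:fit}(b) gives $s$ with $\Psi(s)=I$. For this $s$, the control $[v]_h=([\sigma],U^*)$ has $\J_h([v]_h)=0$, while
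\[
\J(\Ph[v]_h)^{1/2}\ge|U^*|\big(\Pi(\Ph[\sigma])-\Pi_h([\sigma])\big)\ge\varkappa|U^*|\,|\log h|^{-4}.\qedhere
\]
\end{proof}

\subsection{Failure of Convergence for $p<2$}

\begin{proof}[Proof of Theorem~\ref{t:fail}]
\emph{Step 1: a chain of conductors.} Choose new parameters $0<\mathfrak d<a<1$ and $p_1>p$ with $(a+1)p_1<2-\mathfrak d$. Let $\mathcal C\subset[0,1]$ be the symmetric Cantor set of dimension $\mathfrak d$. Let $F$ be its Cantor function, extended by $F(t+1)=F(t)+1$. It is locally $\mathfrak d$-H\"older, and $F(t)-t$ has mean zero over a period.

Put $d(t)=\operatorname{dist}(t,\mathcal C+\mathbb Z)$ and $d_j=d+1/j$ for $j\ge2$. Summing over the gaps of $\mathcal C$ shows that $\int_0^1d^{-b}dt<\infty$ for $b<1-\mathfrak d$. Define functions of $(y_1,t)$ by
\[
g=\frac{(d-|y_1|)_+}{d^{\,a+1}},\qquad
g_j^-=\frac{(d-|y_1|)_+}{d_j^{\,a+1}},\qquad
g_j^+=\frac{(d_j-|y_1|)_+}{d_j^{\,a+1}} .
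\]
The functions $g_j^\pm$ are Lipschitz, and
\[
\int_\R\big(|g_j^\pm|^{p_1}+|Dg_j^\pm|^{p_1}\big)dy_1\le Cd^{\,1-(a+1)p_1}\in L_1(0,1).
\]
They converge to $g$ almost everywhere together with their gradients. By Vitali's theorem, $g_j^\pm\to g$ in $W^1_{p,loc}$.

Let $\Phi(y_1,t)$ be the mean of $F$ over $[t-|y_1|,t+|y_1|]$ for $|y_1|\le\frac12$, and let $\Phi=t$ otherwise. Then $\Phi$ is continuous, $|\Phi-t|\le1$, and $D\Phi=0$ on $\{|y_1|<d(t)\}$. For $0<|y_1|<\frac12$,
\[
|D\Phi|\le C\,\frac{F(t+|y_1|)-F(t-|y_1|)}{|y_1|},\qquad\text{so}\qquad\int_0^1|D\Phi|^2dt\le C|y_1|^{\mathfrak d-1}.
\]
Thus $\Phi\in H^1_{loc}$.

\emph{Step 2: the gap.} No alignment with the grid is needed. Let $x_0$ be the center of $B_*$, and rotate the local coordinates so that $Du(\gamma)(x_0)=\delta_0e_n$ with $\delta_0>0$. Given $\epsilon>0$, shrink $B_*$ and $s_0$ so that $|Du^0-\delta_0e_n|\le\epsilon$ in $B_*$. Rescale lengths and potentials by a small $r_0$, as in Lemma~\ref{l:feed}, so that energies are divided by $r_0^n$.

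Let $\chi$ be a cutoff equal to one on $P_1$ and supported in $P_2$. For an integer $k\ge2$ and $A>0$ put
\[
f=A\chi\,g(ky_1,kt),\qquad f_j^\pm=A\chi\,g_j^\pm(ky_1,kt).
\]
Let $\eta$ be a cutoff equal to one on $P_2$ and supported in $P_3$. The function
\[
(1-\eta)u^0+\eta\,\delta_0k^{-1}\Phi(ky_1,kt)
\]
has zero gradient wherever $f$ or $f_j^-$ is positive. Using it in \eqref{pyth} gives
\begin{equation}\label{off2}
\max\big\{\Pi(\gamma_s+f),\Pi(\gamma_s+f_j^-)\big\}-\Pi(\gamma_s)\le C(\epsilon^2+1/k).
\end{equation}

Now let $v=u(\gamma_s+f_j^+)$ and $\Delta=\Pi(\gamma_s+f_j^+)-\Pi(\gamma_s)$. By Lemma~\ref{l:fit}(a), $\Delta\le C$. For $|t|<1$ let $\hat v(t)$ be the mean of $v(\cdot,t)$ over
\[
\Big\{|y_1|<\frac{d_j(kt)}{2k},\ |(y_2,\dots,y_{n-1})|<\frac12\Big\}.
\]
On this set $f_j^+\ge\frac12Ad_j(kt)^{-a}$. Differentiating the mean, and using the Cauchy--Schwarz inequality and \eqref{excess}, we find
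\[
(\operatorname{osc}\hat v)^2\le\frac{Ck}A\,\Delta\int_0^1d^{\,a-1}dt\le\frac{Ck}A .
\]
The one-dimensional Sobolev inequality in $y_1$ and the Poincar\'e inequality show that $\hat v-\widehat{u^0}$ is within $C\|D(v-u^0)\|_{L_2(P_1)}\le C\sqrt\Delta$ of a constant in $L_2(-1,1)$. Since $\widehat{u^0}(t)=\delta_0t+O(\epsilon)$, we conclude that
\begin{equation}\label{on2}
\delta_0\le C\big(\sqrt\Delta+\epsilon+\sqrt{k/A}\big).
\end{equation}
The constants in \eqref{off2} and \eqref{on2} do not depend on $\epsilon,k,A,j$ or $r_0$. Choose $\epsilon$ small, then $k$ large, then $A$ large. In the original units we obtain, for all $j$ and $s$,
\begin{equation}\label{gap2}
\Pi(\gamma_s+f_j^+)\ge\max\big\{\Pi(\gamma_s+f),\Pi(\gamma_s+f_j^-)\big\}+cr_0^n .
\end{equation}
Since $p<n$, the bound $\|f_j^\pm\|_{W^1_p}\le Cr_0^{n/p-1}$ shows that the constraints hold with a fixed margin for small $r_0$. This proves (a), with $\sigma_j^\pm=\gamma+f_j^\pm$.

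\emph{Step 3: exact discrete minimizers.} Take $r_0$ also so small that the bound in Lemma~\ref{l:fit}(a), multiplied by $|U^*|$, is less than $\delta_1/2$. For fixed $j$, the function $\sigma_{s,j}=\gamma_s+f_j^+$ is Lipschitz near $\overline Q$. By \eqref{norms} and approximation by smooth functions, $\Ph\Qh\sigma_{s,j}\to\sigma_{s,j}$ in $H^1(Q)$ as $h\to0$. Theorem~\ref{t:upper}(a),(b), with exponent $2$ and a radius depending on $j$, gives $\Lambda_h(\Qh\sigma_{s,j})\to\Lambda(\sigma_{s,j})$. Both limits are uniform in $s$.

Let $j=j(h)\to\infty$ so slowly that both errors still tend to zero. Lemma~\ref{l:fit}(b) gives $s(h)$ such that $[v]_h=(\Qh\sigma_{s(h),j(h)},U^*)$ has $\J_h([v]_h)=0$. This control is admissible by \eqref{norms}. Every sequence $h\to0$ has a subsequence with $s(h)\to s$. Along it, $\Ph[v]_h$ converges in norm to $v_*=(\gamma_s+f,U^*)$. The map $s\mapsto\Pi(\gamma_s+f)$ is continuous by comparison of the energies, so \eqref{gap2} gives
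\[
U^*\cdot\big(I-\Lambda(\gamma_s+f)U^*\big)\ge cr_0^n|U^*|^2 .
\]
Hence $\J(v_*)>0=\J_*$.
\end{proof}

\section{Conclusions}\label{s:concl}

We have studied the finite difference scheme of \cite{AS} on Lipschitz domains, for conductivities bounded from below and in $W^1_p$. Convergence with respect to control holds for all data and all choices of minimizers exactly when $p\ge2$, so it does not require mixed derivatives. At $p=2$ and $n\ge3$, however, the worst-case error in the currents is of exact order $|\log h|^{-4}$. No method based on cell averages has a smaller worst-case order, and for regular data exact discrete minimizers can attain it. An algebraic rate holds for $p>2$ and for $p=n=2$. We have not determined the best exponent $\theta$ in those cases, or the exact rate under the mixed-derivative constraint of \cite{AS}.

\end{document}
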